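# When Can Knowledge Be Compiled Away? A Dichotomy for Epistemic Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truszczyński observed that Gelfond's construction of world views can be applied on top of any semantics of propositional theories. We determine what the modal operator adds when theories may be countably infinite, for every Borel semantics in which constraints act as filters. The answer depends on a single topological property. If the models of every theory form a σ-compact set, one infinite normal logic program computes the world views of all theories. Otherwise, the existence of a world view is $\boldsymbol\Sigma^1_2$-complete, the existence of one with minimal knowledge is $\boldsymbol\Sigma^1_3$-complete, and no Borel translation into any Borel semantics preserves consistency. The stable, supported and FLP semantics fall in the second case. For them, we prove the effective versions of both completeness results for finite normal programs with one function symbol, and we characterize what such programs can express. In particular, one such program has a world view in the sense of Shen and Eiter if and only if there is a nonconstructible set of integers.

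## 1 Introduction

Epistemic specifications were introduced by Gelfond [8, 9] to let a logic program refer to what holds in all of its answer sets. They extend the language of programs with a modal operator $K$. A program is interpreted by *world views*, collections of answer sets that reproduce themselves when they are used to evaluate $K$.

Twenty years later, Truszczyński [21] pointed out that this definition does not depend on answer sets. Every semantics of propositional theories has an epistemic counterpart. He studied those of the classical, supported and stable semantics, and proposed the minimal-model and Faber-Leone-Pfeifer (FLP) semantics for further study. His complexity results show that, in the three cases he considered, $K$ cannot be efficiently eliminated unless the polynomial hierarchy collapses.

Much of the later work, surveyed in [6], concerned the definition of a world view. Kahl et al. [11] modified the reduct. Shen and Eiter [19] also required that a world view contain as little knowledge as possible, which takes query answering to the fourth level of the polynomial hierarchy. Eiter, Fichte, Hecher and Woltran [2] determined the complexity of programs with variables but without function symbols. These complexity results concern particular semantics and finite groundings.

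Infinite groundings are well understood in the absence of $K$. The existence of a stable model of a finite normal program with function symbols is $\Sigma^1_1$-complete [13, 18], and disjunction does not change that [3]. The closest results we know at the next level are the $\Sigma^1_2$-completeness theorems of Schlipf for circumscription [17] and of Milnikel for predicate default logic [14], both over countable domains.

In this paper we ask what $K$ adds to an *arbitrary* semantics. We allow countable theories and make two assumptions: the semantics is Borel, and constraints only remove models. Our main result is that there are then just two possibilities. If all sets of models are σ-compact, $K$ can be implemented by a meta-interpreter written as an ordinary, infinite, normal program. If even one set of models is not σ-compact, the existence of world views is as hard as it can be for any Borel semantics. In both cases $K$ cannot be eliminated within the semantics itself, provided some theory has infinitely many models. No complexity-theoretic assumption is involved.

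We then consider finite programs with function symbols, under all five semantics mentioned in [21]. For the stable, supported and FLP semantics, the existence of a world view is $\Sigma^1_2$-complete, as the results above would lead one to expect. We prove the stronger fact that programs can also prescribe how their world views are *ordered* by knowledge. It follows that under the semantics of Shen and Eiter the existence problem is $\Sigma^1_3$-complete, and that its answer for a fixed finite program can be changed by forcing. For finite groundings, in contrast, minimization has no effect on the existence problem.

## 2 Epistemic Specifications over an Arbitrary Semantics

We use the language of [21]. Let $\mathit{At}$ be a countably infinite set of atoms. Formulas of $\mathcal L$ are built from atoms and $\bot$ by means of $\land$, $\lor$ and $\to$. We write $\neg\varphi$ for $\varphi\to\bot$ and $\top$ for $\neg\bot$. A formula $\varphi\to\bot$ is also called a *constraint*.

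The language $\mathcal L_K$ has, in addition, the operator $K$. Its subsets are *epistemic theories*, and formulas $K\varphi$ are *modal atoms*. By $\mathit{MA}(T)$ we denote the set of modal atoms that occur in $T$, at any depth.

Let $\Omega=2^{\mathit{At}}$ be the set of interpretations. For a formula or theory $F$ in $\mathcal L$, we write $[F]$ for the set of its classical models. If $\mathcal A\subseteq\Omega$ is nonempty and $W\in\mathcal A$, the relation $\langle\mathcal A,W\rangle\models\varphi$ is that of the logic S5. Thus, $\mathcal A\models K\varphi$ means that $\varphi$ holds at every member of $\mathcal A$.

**Definition 1.** A *semantics* is a function $S$ that assigns a set $S(T)\subseteq\Omega$ to every $T\subseteq\mathcal L$. It *respects constraints* if $S(T\cup C)=S(T)\cap[C]$ for every $T\subseteq\mathcal L$ and every set $C\subseteq\mathcal L$ of constraints.

Let $\Phi$ be a set of modal atoms. The *reduct* $\psi^\Phi$ of a formula $\psi$ is obtained by replacing each maximal modal atom $K\varphi$ of $\psi$. If $K\varphi\notin\Phi$, it is replaced with $\bot$. If $K\varphi\in\Phi$, two conventions are in use:

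- the *Gelfond reduct* [9, 21] replaces it with $\top$;
- the *reflexive reduct* [11, 19] replaces it, recursively, with $\varphi^\Phi$.

We set $T^\Phi=\{\psi^\Phi\mid\psi\in T\}$. Unless we say otherwise, our results hold for either convention.

**Definition 2.** Let $T\subseteq\mathcal L_K$. For a nonempty $\mathcal A\subseteq\Omega$, let $\Phi_{\mathcal A}$ consist of the members of $\mathit{MA}(T)$ that hold in $\mathcal A$. We call $\mathcal A$ a *world view* of $T$ under $S$ if $\mathcal A=S(T^{\Phi_{\mathcal A}})$. In that case, $\Phi_{\mathcal A}$ is a *state* of $T$. A world view is *minimal* if its state is minimal under inclusion among the states of $T$.

With the Gelfond reduct, this gives the epistemic models, epistemic stable models and epistemic supported models of [21]. With the reflexive reduct and the FLP semantics, the world views of a ground program are the *candidate* world views of Shen and Eiter. Their guess is the complement of our state, and they maximize it. Thus, their world views are our minimal ones.

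The following characterization extends Proposition 1 of [21].

**Proposition 1.** *A world view is determined by its state. A set $\Phi\subseteq\mathit{MA}(T)$ is a state of $T$ if and only if*

1. *$S(T^\Phi)\neq\emptyset$;*
2. *for every $K\varphi\in\Phi$, the formula $\varphi^\Phi$ holds in all members of $S(T^\Phi)$;*
3. *for every $K\varphi\in\mathit{MA}(T)\setminus\Phi$, the formula $\varphi^\Phi$ fails in some member of $S(T^\Phi)$.*

Proof: The first claim is immediate. Suppose that $W\in\mathcal A$, and that $\Phi$ agrees with $\mathcal A$ on the modal atoms occurring in $\varphi$. By induction on $\varphi$, we have $\langle\mathcal A,W\rangle\models\varphi$ if and only if $W\models\varphi^\Phi$. For the reflexive reduct, we use here that $\mathcal A\models K\psi$ implies $\langle\mathcal A,W\rangle\models\psi$. Hence, every state satisfies (1)–(3).

Conversely, let $\Phi$ satisfy (1)–(3) and let $\mathcal A=S(T^\Phi)$. The same equivalence gives $\Phi=\Phi_{\mathcal A}$, by induction on the depth of modal atoms. □

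We give $\Omega$, $2^{\mathcal L}$, $2^{\mathcal L_K}$ and $2^{\mathbb N}$ the product topology. The clopen subsets of $\Omega$ are the sets $[\varphi]$. A set is *σ-compact* if it is a countable union of compact sets.

**Definition 3.** A semantics $S$ is *Borel* (*arithmetical*) if the relation $W\in S(T)$ is Borel (arithmetical). It is *σ-compact* if every set $S(T)$ is σ-compact.

The classical semantics is arithmetical and σ-compact, and it respects constraints.

The stable [7], supported and FLP [4, 20] semantics of arbitrary theories have a common form. In each, $W\in S(T)$ if $W$ is a minimal model of a theory $\{r(\varphi,W)\mid\varphi\in T\}$. The formula $r(\varphi,W)$ is computed from $\varphi$ and the values of its atoms in $W$. If $W\not\models\varphi$, then $r(\varphi,W)$ is unsatisfiable and every $r(\varphi\to\psi,W)$ is a tautology. On *normal* programs, those with at most one atom in each head, the FLP and stable semantics coincide.

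**Proposition 2.** *The stable, supported and FLP semantics are arithmetical and respect constraints. None of them is σ-compact.*

Proof: By compactness, a model $W$ of a theory $R$ is minimal if and only if, for every $a\in W$, some finite subset of $R\cup\{\neg b\mid b\notin W\}\cup\{\neg a\}$ is unsatisfiable (cf. [3]). This condition is arithmetical. For a constraint $\varphi$, the formula $r(\varphi,W)$ is a tautology if $W\models\varphi$ and is unsatisfiable otherwise. So, constraints are respected.

Finally, consider the program with the rules
$$\neg y_n\to x_n,\qquad \neg x_n\to y_n,\qquad x_n\to z_k\ \ (k\le n),\qquad \neg z_k\to\bot .$$
Under each of the three semantics, its set of models is homeomorphic to the space of infinite subsets of $\mathbb N$. This is a copy of the Baire space $\mathbb N^{\mathbb N}$, which is not σ-compact. □

We write $\boldsymbol\Sigma^1_n$ for the projective classes and $\Sigma^1_n$ for their effective versions. The sets in $\boldsymbol\Sigma^1_1$ are *analytic* and their complements are *coanalytic*. Completeness for $\boldsymbol\Sigma^1_n$ refers to continuous reductions of subsets of $2^{\mathbb N}$. Completeness for $\Sigma^1_n$ refers to computable reductions of subsets of $\mathbb N$. We need the following classical results.

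- **Normal forms** [12, 15]. An analytic subset of $2^{\mathbb N}$ is the projection of a closed subset of $2^{\mathbb N}\times\mathbb N^{\mathbb N}$, and of a $G_\delta$ subset of $2^{\mathbb N}\times2^{\mathbb N}$. For a $\Sigma^1_1$ set, the latter can be taken to be $\Pi^0_2$.
- **Lusin–Souslin** [12, 13.7]. Every Borel subset of a Polish space is a continuous one-to-one image of a closed subset of $\mathbb N^{\mathbb N}$.
- **Arsenin–Kunugui** [12, 18.18]. If a Borel subset of a product of two Polish spaces has σ-compact vertical sections, then its projection on the first factor is Borel.
- **Hurewicz** [12, 21.18]. If an analytic set $A\subseteq\Omega$ is not σ-compact, there is a closed set $C\subseteq\Omega$ such that $C\cap A$ is homeomorphic to $\mathbb N^{\mathbb N}$.
- **Kondô** [15, 4E.4]. Every $\Pi^1_1$ relation contains the graph of a function with the same domain, and this graph can be taken to be $\Pi^1_1$. So, every $\Sigma^1_2$ set is a one-to-one projection of a $\Pi^1_1$ set.

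For sets of integers, we write $X_0\oplus\dots\oplus X_{k-1}=\{kn+i\mid i<k,\ n\in X_i\}$.

## 3 Complexity

Let $\mathit{Con}(S)$ be the set of epistemic theories that have a world view under $S$, and $\mathit{MinCon}(S)$ the set of those that have a minimal one. We first say what it means to implement $K$ in ordinary answer-set programming.

**Definition 4.** A *meta-interpreter* for $S$ is a normal program $Q\subseteq\mathcal L$, possibly infinite, with distinguished atoms $\mathit{in}_\psi$ for $\psi\in\mathcal L_K$, and $\mathit{kn}_\kappa$ for modal atoms $\kappa$. For every $T\subseteq\mathcal L_K$, the map $M\mapsto\{\kappa\mid \mathit{kn}_\kappa\in M\}$ must be a bijection from the stable models of $Q\cup\{\mathit{in}_\psi\mid\psi\in T\}$ onto the states of $T$.

We start with upper bounds. They depend on the relation of brave reasoning,
$$\mathit{Br}(S)=\{(T,\varphi)\mid S(T)\cap[\varphi]\ne\emptyset\}.$$

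**Proposition 3.** *Let $S$ be Borel and let $F=\{(T,\Phi)\mid\Phi\text{ is a state of }T\}$.*

1. *The set $F$ is the intersection of an analytic and a coanalytic set. Being a minimal state is a $\boldsymbol\Pi^1_2$ relation, $\mathit{Con}(S)$ is in $\boldsymbol\Sigma^1_2$, and $\mathit{MinCon}(S)$ is in $\boldsymbol\Sigma^1_3$.*
2. *If $\mathit{Br}(S)$ is Borel, then $F$ is Borel, $\mathit{Con}(S)$ is in $\boldsymbol\Sigma^1_1$, $\mathit{MinCon}(S)$ is in $\boldsymbol\Sigma^1_2$, and $S$ has a meta-interpreter.*

*The complexity bounds hold for the effective classes if "Borel" is replaced with "arithmetical."*

Proof: The maps $(T,\Phi)\mapsto T^\Phi$ and $T\mapsto\mathit{MA}(T)$ are arithmetical, and $\mathit{Br}(S)$ is analytic. Hence, conditions (1) and (3) of Proposition 1 are analytic, and condition (2) is coanalytic. All three are Borel if $\mathit{Br}(S)$ is. Minimality adds one universal set quantifier, and existence adds one existential set quantifier. This gives all the bounds, also in the effective case.

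Now let $F$ be Borel. By the Lusin–Souslin theorem, there is a continuous bijection onto $F$ from a closed subset of the Baire space. We view its domain as a $G_\delta$ subset of $2^{\mathbb N}$. Its graph is then a $G_\delta$ set $G$ of triples $(T,\Phi,Z)$ that projects one-to-one onto $F$.

Write $G=\bigcap_m O_m$ with $O_m$ open. We describe $T$, $\Phi$ and $Z$ by atoms $\mathit{in}_\psi$, $\mathit{kn}_\kappa$ and $e_i$, respectively. Each $O_m$ is a union of sets defined by finite conjunctions of literals over these atoms. Using fresh atoms $a'$ and $o_m$, we include in $Q$:

1. $\neg a'\to a$ and $\neg a\to a'$, for every atom $a$ of the form $\mathit{kn}_\kappa$ or $e_i$;
2. $B\to o_m$, for every such conjunction $B$ that defines a subset of $O_m$;
3. $\neg o_m\to\bot$, for every $m$.

Given the facts for $T$, rules (1) and (2) have exactly one stable model for each pair $(\Phi,Z)$. It satisfies (3) precisely when $(T,\Phi,Z)\in G$. □

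For lower bounds, we know nothing about how $S$ treats rules, so we can use constraints only. The idea is to divide the models of one fixed theory into regions, and to store information in which regions are known to be empty.

For $D\subseteq2^{\mathbb N}$ and $z\subseteq\mathbb N$, let $D_z=\{V\mid z\oplus V\in D\}$. We call $D$ *realizable* if there is a continuous map $z\mapsto T_z$ such that the states of $T_z$, ordered by inclusion, are isomorphic to $(D_z,\subseteq)$.

**Lemma 1.** *Let $S$ respect constraints and let $T^\circ\subseteq\mathcal L$. Let $\alpha,\beta_n,\gamma_n,\delta_m$ $(n,m\in\mathbb N)$ be pairwise inconsistent formulas of $\mathcal L$, each true in some member of $S(T^\circ)$. If the sets $H_m\subseteq2^{\mathbb N}\times[\delta_m]$ are closed, then the set*
$$D=\{X\mid (X,W)\notin H_m\text{ for all }m\text{ and all }W\in S(T^\circ)\}$$
*is realizable.*

Proof: We use the modal atoms
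$$a=K\neg\alpha,\qquad b_n=K\neg\beta_n,\qquad c_n=K\neg\gamma_n,\qquad d_m=K\neg\delta_m .$$
For a binary string $\sigma$, let $[\sigma]\subseteq 2^{\mathbb N}$ be the corresponding basic open set. Let $E_\sigma$ be the conjunction of $b_i$, for $\sigma_i=1$, and $\neg b_i$, for $\sigma_i=0$. The theory $T_z$ consists of $T^\circ$ and the following constraints:

1. $b_n\land\gamma_n\to\bot$ and $c_n\land\beta_n\to\bot$, for every $n$;
2. $E_\sigma\land\chi\land\delta_m\to\bot$, whenever $\chi\in\mathcal L$ and $[\sigma]\times[\chi]$ is disjoint from $H_m$;
3. $\neg d_m\land\alpha\to\bot$, for every $m$;
4. $\neg b_{2n}\land\alpha\to\bot$ for $n\in z$, and $b_{2n}\land\alpha\to\bot$ for $n\notin z$;
5. $a\land\neg\alpha\to\bot$.

Whether a formula belongs to $T_z$ depends on at most one bit of $z$, so the map is continuous. Whenever $K\xi$ occurs in one of these constraints, the modal-free conjuncts of its body entail $\xi$. Thus, the two reducts of each constraint have the same classical models, and it suffices to consider the Gelfond reduct.

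Fix $\Phi\subseteq\mathit{MA}(T_z)$. Let $X=\{n\mid b_n\in\Phi\}$ and $\mathcal A=S(T_z^\Phi)$. Then $\mathcal A$ consists of those members of $S(T^\circ)$ that satisfy the reduced constraints.

If $a\in\Phi$, then $\mathcal A\subseteq[\alpha]$ by (5). So, either $\mathcal A$ is empty or $a$ fails in $\mathcal A$, and $\Phi$ is not a state.

Assume that $a\notin\Phi$. Then (5) has no effect, and each remaining constraint affects one region only. We find that:

- $\mathcal A$ meets $[\beta_n]$ if and only if $c_n\notin\Phi$;
- $\mathcal A$ meets $[\gamma_n]$ if and only if $b_n\notin\Phi$;
- $\mathcal A$ meets $[\delta_m]$ if and only if $(X,W)\in H_m$ for some $W\in S(T^\circ)$;
- $\mathcal A$ meets $[\alpha]$ if and only if all $d_m$ are in $\Phi$ and $X$ has the form $z\oplus V$.

In the third item we use that $H_m$ is closed: a point lies outside $H_m$ exactly when one of its basic neighborhoods is disjoint from $H_m$.

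By Proposition 1, $\Phi$ is a state if and only if $\mathcal A$ meets $[\alpha]$ and, for each other region $[\xi]$, we have $K\neg\xi\in\Phi$ exactly when $\mathcal A$ misses $[\xi]$. Hence, the states are precisely the sets
$$\{b_n,c_n\mid n\in X\}\cup\{d_m\mid m\in\mathbb N\},\qquad\text{where } X=z\oplus V\in D.$$
The correspondence with $V\in D_z$ preserves and reflects inclusion. □

Next, we show that minimization supplies one more quantifier. Let $\hat X=X\oplus(\mathbb N\setminus X)$, so that $\hat X\subseteq\hat Y$ only if $X=Y$. For $C\subseteq2^{\mathbb N}\times2^{\mathbb N}$, we define
$$C^*=\{\hat X\oplus\mathbb N\oplus\mathbb N\mid X\subseteq\mathbb N\}\ \cup\ \{\hat X\oplus Y\oplus[k,\infty)\mid (X,Y)\in C,\ k\in\mathbb N\}.$$

**Lemma 2.** *The minimal members of $C^*$ are the sets $\hat X\oplus\mathbb N\oplus\mathbb N$ such that $(X,Y)\notin C$ for every $Y$. If $C$ is $G_\delta$, coanalytic, $\Pi^0_2$ or $\Pi^1_1$, then so is $C^*$, uniformly in parameters.*

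Proof: A set of the second kind is never minimal, as $k$ can be increased. If $(X,Y)\in C$, then $\hat X\oplus Y\oplus[1,\infty)$ is a member of $C^*$ properly contained in $\hat X\oplus\mathbb N\oplus\mathbb N$. If there is no such $Y$, then no other member of $C^*$ has its first component contained in $\hat X$.

Having the form $\hat X$ or the form $[k,\infty)$ is a $\Pi^0_2$ property. Each of the four classes contains the $\Pi^0_2$ sets and is closed under finite unions, finite intersections and computable preimages. □

We can now prove the main result.

**Theorem 1.** *Let $S$ be a Borel semantics that respects constraints.*

1. *If $S$ is σ-compact, then $S$ has a meta-interpreter, $\mathit{Con}(S)$ is in $\boldsymbol\Sigma^1_1$ and $\mathit{MinCon}(S)$ is in $\boldsymbol\Sigma^1_2$. Both sets are complete for these classes if some $S(T)$ is infinite.*
2. *If $S$ is not σ-compact, then $\mathit{Con}(S)$ is $\boldsymbol\Sigma^1_2$-complete and $\mathit{MinCon}(S)$ is $\boldsymbol\Sigma^1_3$-complete. There is no Borel semantics $S'$ and Borel map $\tau:2^{\mathcal L_K}\to2^{\mathcal L}$ such that $T\in\mathit{Con}(S)$ exactly when $S'(\tau(T))\ne\emptyset$.*

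*In particular, $S$ has a meta-interpreter if and only if it is σ-compact.*

Proof: If $S$ is σ-compact, so is every set $S(T)\cap[\varphi]$. By the Arsenin–Kunugui theorem, $\mathit{Br}(S)$ is Borel. The meta-interpreter, and the upper bounds in both cases, now come from Proposition 3.

For hardness, we note that every infinite $N\subseteq\Omega$ meets each member of some infinite family of pairwise disjoint clopen sets. Indeed, we can split $\Omega$ into two clopen sets that both meet $N$, continue with one that meets $N$ in an infinite set, and repeat.

*If $S(T^\circ)$ is infinite, every $G_\delta$ set $D$ is realizable.* We choose the formulas of Lemma 1 using $N=S(T^\circ)$. We write the complement of $D$ as $\bigcup_m F_m$, with $F_m$ closed, and take $H_m=F_m\times[\delta_m]$.

*If $S(T^\circ)$ is not σ-compact, every coanalytic set $D$ is realizable.* By the Hurewicz theorem, there is a closed set $C$ such that $N=C\cap S(T^\circ)$ is homeomorphic to the Baire space. We choose the formulas of Lemma 1 so that each is true in a member of $N$. The set $N_0=N\cap[\delta_0]$ is a nonempty clopen subset of $N$, so it is again homeomorphic to the Baire space. Hence, the complement of $D$ is the projection of a relatively closed set $H\subseteq2^{\mathbb N}\times N_0$.

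Let $H_0$ be the closure of $H$ in $2^{\mathbb N}\times\Omega$, and let $H_m=\emptyset$ for $m>0$. We have $H_0\subseteq2^{\mathbb N}\times(C\cap[\delta_0])$. Thus, if $(X,W)\in H_0$ and $W\in S(T^\circ)$, then $W\in N_0$, and so $(X,W)\in H$. It follows that the set realized in Lemma 1 is $D$.

We treat the two cases together. In the first, let $i=1$ and let $\Gamma$ be the class of $G_\delta$ sets. In the second, let $i=2$ and let $\Gamma$ be the class of coanalytic sets.

Every $\boldsymbol\Sigma^1_i$ set has the form $\{z\mid D_z\ne\emptyset\}$ with $D\in\Gamma$. A map realizing $D$ reduces it to $\mathit{Con}(S)$.

Every $\boldsymbol\Sigma^1_{i+1}$ set has the form $\{z\mid\exists X\,\forall Y\,(X,Y)\notin R_z\}$, where the relation $(X,Y)\in R_z$ is in $\Gamma$. By Lemma 2, the set $D=\{z\oplus V\mid V\in R_z^*\}$ is in $\Gamma$, and a map realizing it reduces the given set to $\mathit{MinCon}(S)$.

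Finally, if $S'$ and $\tau$ existed in case (2), then $\mathit{Con}(S)$ would be analytic. This is impossible for a $\boldsymbol\Sigma^1_2$-complete set. A meta-interpreter would provide such a $\tau$, with $S'$ the stable semantics. □

We obtain a general form of the thesis of [21] that the modal operator is an essential addition.

**Corollary 1.** *Let $S$ be a Borel semantics that respects constraints, and let some $S(T)$ be infinite. Then no Borel map from epistemic theories to modal-free theories preserves both consistency and inconsistency under $S$.*

Proof: If $S$ is not σ-compact, this is part of Theorem 1. Otherwise, $\{T\mid S(T)\ne\emptyset\}$ is Borel, while $\mathit{Con}(S)$ is $\boldsymbol\Sigma^1_1$-complete and hence not Borel. □

The assumption on constraints cannot be dropped from Theorem 1. The minimal-model semantics violates it, since adding $\neg a\to\bot$ to the empty theory creates the minimal model $\{a\}$. The compactness argument in the next proof is in the spirit of [3].

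**Proposition 4.** *The minimal-model semantics is arithmetical and not σ-compact. Its brave reasoning relation is arithmetical, and so it has a meta-interpreter.*

Proof: We saw in Proposition 2 that minimality is arithmetical. Consider the theory consisting of $x_n\lor y_n$, $x_n\land y_n\to\bot$ and $x_n\to z_k$, for $k\le n$. Its minimal models that contain all $z_k$ form a relatively closed copy of the Baire space. So, the semantics is not σ-compact.

Let $A$ be the set of atoms of $\varphi$. We claim that $\varphi$ holds in some minimal model of $T$ if and only if there are a set $I\subseteq A$ with $I\models\varphi$, and a finite set $J\supseteq A\setminus I$, such that $T\cup\{\neg b\mid b\in J\}$ is satisfiable and entails every atom of $I$. This condition is arithmetical.

If a minimal model $W$ satisfies $\varphi$, take $I=W\cap A$. The only model of $T\cup\{\neg b\mid b\notin W\}$ is $W$, so compactness yields $J$.

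Conversely, take a model of $T$ disjoint from $J$. It contains a minimal model $W$ of $T$, because $[T]$ is closed under intersections of chains. Then $W$ is disjoint from $J$, and so it contains $I$. Thus, $W\cap A=I$ and $W\models\varphi$. □

## 4 Modeling with Finite Epistemic Programs

The theories in the proof of Theorem 1 need not be computable. We now show that, for the semantics used in practice, finite programs already reach these levels of complexity.

A *finite program* is a finite set of rules
$$E\land L_1\land\dots\land L_m\to A_1\lor\dots\lor A_n,$$
where $E$ is a conjunction of unnested modal atoms and their negations, the $L_i$ are literals and the $A_i$ are atoms. Rules may contain variables and function symbols. We identify a program with its grounding over its Herbrand universe. In particular, this is how we apply the definition of Shen and Eiter to programs with function symbols.

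We call a finite program *guarded* if:

- it is normal;
- its terms are built from variables, the constant $0$ and one unary function symbol $s$;
- each of its modal literals has the form $\neg KA$, where the atom $A$ also occurs positively in the same body.

We write $n$ for the term $s^n(0)$.

The next theorem characterizes the families of states of finite programs, together with their order. Its proof has the guess-and-test shape of the reductions in [2, 19, 21]. To control the order, we guess by means of a gadget adapted from a known program with two comparable candidate world views (see [19]).

**Theorem 2.** *Consider the stable, supported or FLP semantics.*

1. *The states of a finite program, coded as sets of integers, form the intersection of a $\Sigma^1_1$ class and a $\Pi^1_1$ class.*
2. *From a definition of any such intersection $D\subseteq 2^{\mathbb N}$ one can compute a guarded program $P_D$ with the following property. The map $\mathcal A\mapsto\{n\mid\mathcal A\models Kx(n)\}$ is an isomorphism from the world views of $P_D$, ordered by inclusion of their states, onto $(D,\subseteq)$.*

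Proof: Part (1) follows from Propositions 2 and 3. For part (2), write
$$D=\{X\mid\exists Y\,\theta(X,Y)\text{ and }\forall Z\,\eta(X,Z)\}.$$
Here $\theta$ and $\eta$ are first-order sentences built with $\neg$, $\land$ and $\exists$. They use predicates $\mathit{eq}$, $\mathit{add}$ and $\mathit{mul}$ for equality and the graphs of addition and multiplication, and unary predicates $x,y,z$ for $X,Y,Z$.

For each non-atomic subformula $\xi$, let $t_\xi$ be an atom with a fresh predicate whose arguments are the free variables of $\xi$. For atomic $\xi$, let $t_\xi=\xi$. The program $P_D$ consists of the following groups of rules:

1. $\neg p(N)\to u(N)$; $\ \neg q(N)\to v(N)$; $\ \neg Ku(N)\land u(N)\to q(N)$; $\ \neg Kv(N)\land v(N)\to p(N)$; and $u(N)\land v(N)\to x(N)$
2. $\neg y'(N)\to y(N)$; $\ \neg y(N)\to y'(N)$; $\ \neg z'(N)\to z(N)$; and $\neg z(N)\to z'(N)$
3. $\mathit{eq}(N,N)$; $\ \mathit{add}(N,0,N)$; $\ \mathit{add}(N,M,R)\to\mathit{add}(N,s(M),s(R))$; $\ \mathit{mul}(N,0,0)$; and $\mathit{mul}(N,M,R)\land\mathit{add}(R,N,R')\to\mathit{mul}(N,s(M),R')$
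4. $\neg t_\xi\to t_{\neg\xi}$; $\ t_\xi\land t_\zeta\to t_{\xi\land\zeta}$; and $t_\xi\to t_{\exists V\xi}$, for all subformulas of $\theta$ and $\eta$ of the respective forms
5. $\neg t_\theta\to\bot$
6. $\neg t_\eta\to f$; $\ \neg Kt_\eta\land t_\eta\to f$; $\ \neg Kf\land f\to g$; and $f\land\neg g\to\bot$.

Fix $\Phi\subseteq\mathit{MA}(P_D)$ and consider a ground rule containing $\neg KA$. If $KA\in\Phi$, then under either reduct its body becomes unsatisfiable, and the rule can be deleted. Otherwise, $\neg KA$ becomes $\neg\bot$ and can be dropped. So, both reducts yield the same normal program.

The positive dependency relation of this program is well founded. Thus, its stable and supported models coincide [5], and they are also its FLP models. Let $\mathcal A$ be the set of these models. They are the interpretations that satisfy the constraints, and in which an atom is true exactly when it is the head of a rule with a true body.

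For each $n$, group (1) allows the following sets of true atoms (we omit the argument $n$):

| Which of $Ku$, $Kv$ are in $\Phi$ | Possible sets of true atoms |
|---|---|
| both | $\{u,v,x\}$ |
| neither | $\{u,q\}$ or $\{v,p\}$ |
| $Ku$ only | $\{v,p\}$ |
| $Kv$ only | $\{u,q\}$ |

Let $X$ be the set of those $n$ to which the first row applies. Every model interprets $x$ as $X$, and the other groups depend on group (1) only through $x$. Group (2) chooses arbitrary sets $Y$ and $Z$. By induction, group (3) defines the arithmetic relations correctly, and group (4) gives each $t_\xi$ the truth value of $\xi$.

If $Kf\notin\Phi$, then $f$ implies $g$, and the constraint in (6) has no effect. In that case, $\mathcal A$ has exactly one member for each combination of choices from the table, a set $Y$ with $\theta(X,Y)$, and an arbitrary set $Z$.

Suppose that $\Phi$ is a state. The last two rows of the table do not occur, since in each of them an atom assumed to be known is false. If $Kf$ were in $\Phi$, then $g$, and hence $f$, would be false in all members of $\mathcal A\neq\emptyset$, a contradiction. So, $Kf\notin\Phi$. If $Kt_\eta$ were not in $\Phi$, the first two rules of (6) would make $f$ true throughout $\mathcal A$, contradicting $Kf\notin\Phi$. Consequently, $\Phi$ equals
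$$\Phi_X=\{Ku(n),Kv(n)\mid n\in X\}\cup\{Kt_\eta\}.$$
Since $\mathcal A\ne\emptyset$, we have $\exists Y\,\theta(X,Y)$. Since $\mathcal A\models Kt_\eta$ and $Z$ is arbitrary, we have $\forall Z\,\eta(X,Z)$. Thus, $X\in D$.

Conversely, let $X\in D$ and $\Phi=\Phi_X$. Then $\mathcal A\neq\emptyset$, and in all its members $t_\eta$ is true and $f$ is false. For $n\in X$, both $u(n)$ and $v(n)$ hold throughout $\mathcal A$. For $n\notin X$, each of them fails in some member of $\mathcal A$. So, $\Phi_X$ is a state.

Finally, $\Phi_X\subseteq\Phi_{X'}$ if and only if $X\subseteq X'$. □

Combining the two parts, we can effectively replace any finite program with a guarded one whose ordered family of states is isomorphic. In this sense disjunction is redundant, in contrast with the finite propositional case [21].

**Theorem 3.** *For finite programs with function symbols, the two existence problems are complete for the following classes.*

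| Semantics | A world view exists | A minimal world view exists |
|---|---|---|
| classical or minimal-model (Gelfond reduct) | $\Sigma^1_1$ | $\Sigma^1_2$ |
| stable, supported or FLP (either reduct) | $\Sigma^1_2$ | $\Sigma^1_3$ |

*Hardness in the second row holds for guarded programs. In particular, the existence of a world view in the sense of Shen and Eiter is $\Sigma^1_3$-complete.*

Proof: Membership follows from Propositions 2–4. For the classical semantics, brave reasoning is arithmetical by compactness.

A $\Sigma^1_2$ set of integers has the form $\{e\mid D_e\neq\emptyset\}$, and a $\Sigma^1_3$ set has the form $\{e\mid\exists X\forall Y\,(X,Y)\notin C_e\}$, where $D_e$ and $C_e$ are $\Pi^1_1$ uniformly in $e$. By Theorem 2 and Lemma 2, the maps $e\mapsto P_{D_e}$ and $e\mapsto P_{C_e^*}$ are the reductions needed for the second row.

The same argument, with $\Pi^0_2$ in place of $\Pi^1_1$, gives the first row once we have an analogue of $P_D$ for $\Pi^0_2$ classes. Code binary strings by positive integers: the empty string by $1$, and appending a bit $i$ by $c\mapsto2c+i$. A $\Pi^0_2$ class has the form
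$$D=\{X\mid\text{for every }m\text{ there is a code }c\text{ of a prefix of }X\text{ with }R(m,c)\},$$
where $R$ is decidable. There is a finite definite program over $0$ and $s$ whose least model defines $R$ and the relations $\mathit{ext}_i(c,c')$, meaning $c'=2c+i$ [1]. We add to it:

1. $Kx(N)\to x(N)$; and $\mathit{pre}(0,1)$
2. $\neg Kx(N)\land\mathit{pre}(N,C)\land\mathit{ext}_0(C,C')\to\mathit{pre}(s(N),C')$
3. $Kx(N)\land\mathit{pre}(N,C)\land\mathit{ext}_1(C,C')\to\mathit{pre}(s(N),C')$
4. $\mathit{pre}(N,C)\land R(M,C)\to o(M)$; and $\neg Ko(M)\to\bot$.

Let $X=\{n\mid Kx(n)\in\Phi\}$. If $\Phi$ omits some $Ko(m)$, the Gelfond reduct is inconsistent. Otherwise, it is equivalent to a definite program, and under both semantics an atom is known exactly when it belongs to the least model. That model interprets $x$ as $X$, and it contains all atoms $o(m)$ if and only if $X\in D$. Thus, the states are the sets $\{Kx(n)\mid n\in X\}\cup\{Ko(m)\mid m\in\mathbb N\}$ with $X\in D$, as required. □

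**Remark 1.** Lemma 2 uses infinite descending chains, but excluding them does not lower the complexity of query answering. For $C$ in $\Pi^1_1$, replace the second part of $C^*$ with $\{\hat X\oplus\hat Y\oplus\emptyset\mid(X,Y)\in C\}$. All chains in the resulting class have at most two elements. Some minimal member contains the number $2$ if and only if $\exists X\forall Y\,(X,Y)\notin C$. So, in the second row, it is $\Sigma^1_3$-hard to decide whether $Kx(2)$ holds in some minimal world view, even for programs in which all chains of states have at most two elements.

Specifications are often meant to have exactly one world view. We say that such a program *defines* the set $\{n\mid\mathcal A\models Kr(n)\}$, where $\mathcal A$ is its world view and $r$ is a designated predicate.

**Theorem 4.** *Under the stable, supported or FLP semantics, finite programs with exactly one world view define precisely the $\Delta^1_2$ sets of integers.*

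Proof: A number $n$ belongs to the defined set if and only if, for some state $\Phi$, the atom $r(n)$ holds in all members of $S(P^\Phi)$. By uniqueness, "some state" may be replaced with "every state." By Theorem 2(1), the first description is $\Sigma^1_2$ and the second is $\Pi^1_2$.

Conversely, let $X$ be $\Delta^1_2$. Since $\Sigma^1_2$ is closed under number quantifiers, the singleton $\{X\}$ is a $\Sigma^1_2$ class. By Kondô's theorem, $D=\{X\oplus Y\}$ is $\Pi^1_1$ for some $Y$. We add to $P_D$ the rule $\mathit{add}(N,N,M)\land x(M)\to r(N)$. This does not change the states, and the resulting program defines $X$. □

For comparison, a unique stable model of a finite modal-free program is an arithmetical singleton, and so it is $\Delta^1_1$.

## 5 Connection to Set Theory

The results above also characterize the families of minimal world views.

**Theorem 5.** *Consider the stable, supported or FLP semantics. The minimal states of a finite program form a $\Pi^1_2$ class. Conversely, for every $\Pi^1_2$ class $B\subseteq2^{\mathbb N}$ there is a guarded program such that $\mathcal A\mapsto\{n\mid\mathcal A\models Kx(6n)\}$ is a bijection from its minimal world views onto $B$.*

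Proof: The first claim follows from Propositions 2 and 3. For the second, write $B=\{X\mid\forall Y\,(X,Y)\notin C\}$ with $C$ in $\Pi^1_1$, and take $P_{C^*}$. By Theorem 2 and Lemma 2, its minimal world views correspond to the sets $\hat X\oplus\mathbb N\oplus\mathbb N$ with $X\in B$. Such a set contains $6n$ exactly when $n\in X$. □

We use three facts of set theory [10, Chapter 25]:

- The constructible subsets of $\mathbb N$, that is, those in Gödel's universe $L$, form a $\Sigma^1_2$ class.
- The property of being $0^\sharp$ is $\Pi^1_2$. At most one set has it, and the existence of such a set is a large cardinal hypothesis.
- By Shoenfield's theorem [16], $\Sigma^1_2$ statements have the same truth value in the universe, in $L$, and in every forcing extension.

**Corollary 2.** *There are guarded programs $P_1$, $P_2$ and $P_3$ for which ZFC proves the following, under the stable, supported and FLP semantics.*

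1. *$P_1$ has world views. It has a minimal one if and only if some subset of $\mathbb N$ is not constructible.*
2. *$P_2$ has a minimal world view if and only if $0^\sharp$ exists, and then it has exactly one.*
3. *The world views of $P_3$ are in one-to-one correspondence with the constructible subsets of $\mathbb N$.*

Proof: For $P_1$ and $P_2$, we apply Theorem 5 to the $\Pi^1_2$ definitions of nonconstructibility and of $0^\sharp$. The class $C^*$ is never empty, so $P_1$ has world views. For $P_3$, we use Kondô's theorem to write the class of constructible sets as a one-to-one projection of a $\Pi^1_1$ class, and apply Theorem 2 to the latter. In each case the program is computed from a fixed formula, and all our arguments are carried out in ZFC. □

This is stronger than the unprovability that follows from Gödel's incompleteness theorem, which affects ordinary programs as well. The program $P_1$ has no world view in the sense of Shen and Eiter in $L$, and it acquires one when a Cohen real is added. These two universes have the same integers and the same ordinals. By Theorem 3 and Shoenfield's theorem, no such change is possible for the other three entries of the table in Theorem 3.

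Without minimization, set theory still affects the *number* of world views. After $\aleph_2$ Cohen reals are added to $L$, the program $P_3$ has exactly $\aleph_1<2^{\aleph_0}$ of them. The stable models of a modal-free program form a Borel set, so there are always either countably many or $2^{\aleph_0}$.

## 6 Discussion

We studied the construction of [21] as an operation on semantics. For Borel semantics that respect constraints, we showed that it can be simulated by an ordinary normal program exactly when the semantics is σ-compact. The lower bounds use $K$ only in constraints and without nesting. One theory whose set of models is not σ-compact is enough to produce the full complexity.

The resulting classification differs from the one for finite propositional programs. There, the classical and supported semantics have the same complexity, and the stable semantics with disjunction lies one level higher [21]. With function symbols, the supported semantics joins the stable one, disjunction ceases to matter, and the minimal-model semantics joins the classical one. For each of these semantics, the minimization of knowledge adds a further level. Under the stable, supported and FLP semantics, it is this step that lets forcing change whether a finite program is consistent.

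The general dichotomy concerns arbitrary countable theories and continuous reductions. We proved effective counterparts only for the five semantics of Theorem 3, and it remains to find natural conditions under which they hold in general. We also considered only the two standard reducts. Whether a similar dichotomy holds for the approaches based on modal equilibrium logic [6] is open.
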